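\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\disc}{\operatorname{disc}}

\title{When Does $\eps$-Learnability Imply Learnability\\ in Conditional Risk Minimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of stochastic processes is \emph{$\eps$-learnable} if some algorithm is asymptotically $\eps$-optimal for the next observation of every process in it. Zimin and Lampert, who introduced this notion, state that a class which is $\eps$-learnable for every $\eps>0$ is learnable. We show that this fails already for guessing independent coin tosses, and we determine exactly when it holds. For a bounded loss class of finite sequential fat-shattering dimension, three properties are equivalent: approximate learners can always be merged into a consistent one; learning is the same as estimating the conditional distribution in some pseudometric; and the Bregman divergence of the Bayes risk is small whenever its Jensen divergence is. They hold for strongly convex Lipschitz losses, and fail for least-squares regression and for every nontrivial classification problem. The same criterion governs almost sure learning of stationary ergodic processes.
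\end{abstract}

\section{Introduction}

In \emph{conditional risk minimization (CRM)}, a learner observes a stochastic process and must choose a hypothesis that is good for the next observation, given the past. A class of processes is \emph{learnable} if one algorithm drives the excess conditional risk to zero on each of its members \cite{ZL17}. To analyze their meta-algorithm MACRO, which takes a target accuracy as a parameter, Zimin and Lampert \cite{ZL18} introduced the weaker notion of \emph{$\eps$-learnability}. Directly after the definition they remark, without proof, that learnability is equivalent to $\eps$-learnability for all $\eps>0$.

The usual argument for such a statement is to run the $1/k$-learner and let $k$ grow slowly. Here, however, the time that this learner needs depends on the process, and no fixed schedule is slow enough for all processes. Comparing the learners on past data is also problematic, since their past losses need not reflect their risks at the next step. We therefore ask: \emph{for which losses and hypothesis classes can approximate learners always be merged into a consistent one?}

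Coin tossing shows what can go wrong. Suppose that coins $1,2,\dots$ are tossed in a known order, each infinitely often. Coin $k$ shows heads with probability $\frac12+\frac1{2k}$, except for at most one toss, at an unknown time, when it shows tails for sure. A learner that tolerates excess risk $\eps$ guesses heads for $k<1/\eps$ and tails for all other coins. It misses its target at most $1/\eps$ times in total. A consistent learner must eventually guess heads on every coin, and the exceptional toss of each coin can come after it has started to do so.

Our contributions are as follows. First, we find a condition on pairs of distributions, which we call \emph{regularity}, that is necessary and sufficient for merging. Second, we prove that regularity also decides whether CRM can be reduced to estimation. In particular, for classification no distance between distributions characterizes conditional learnability. Third, we determine how the answer depends on the size of the class of processes, on stationarity, and on randomization.

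\paragraph{Related work}
Discrepancy-based guarantees for the conditional risk were developed in \cite{KM15,ZL17,ZL18}. They give sufficient conditions for learning, and the guarantees for MACRO do not rely on the remark above. Dawid and Tewari \cite{DT20} characterize learnability for the time-averaged conditional risk, uniformly over all processes, and D.~Ryabko \cite{DR20} studies arbitrary classes of processes under total variation and averaged logarithmic loss. We know of no earlier study of merging for the next-step risk.

The closest negative results are those of Bailey \cite{Bailey} and B.~Ryabko \cite{BR88}, see also \cite{GMY98}: next-step probabilities of stationary ergodic binary processes cannot be estimated almost surely, although they can be estimated in probability \cite{Ornstein,MYA97}. Our stationary construction uses B.~Ryabko's idea of surprising the learner at its first visit to a state. Those results concern estimation in a metric, where a failure always occurs at some fixed accuracy (Lemma~\ref{lem:lepski}), so they do not give the separation studied here.

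Our positive result uses Lepski's selection rule \cite{Lepski} and a variant of the minimax theorems for classes of finite sequential dimension \cite{HLM21,DG22}. The two divergences that we compare are classical \cite{BuRao,GD04}, as is the description of one as a limit of skewed versions of the other \cite{NB11}.

\section{Conditional Risk Minimization}

Let $\cZ$ and $\cH$ be standard Borel spaces of observations and hypotheses, and let $\ell:\cH\times\cZ\to[0,1]$ be a Borel loss. We write $\cL(\cH)=\{\ell(h,\cdot):h\in\cH\}$ and denote by $\cP$ the set of distributions on $\cZ$. The risk, the Bayes risk within $\cH$, and the excess risk are
\[
R(h,P)=\E_{z\sim P}\,\ell(h,z),\qquad L(P)=\inf_{h\in\cH}R(h,P),\qquad \rho(h,P)=R(h,P)-L(P).
\]
The function $L$ is concave, so $\rho$ is convex in $P$. For a \emph{mixture} $\pi$, that is, a distribution on $\cH$, we extend $\ell$, $R$ and $\rho$ by averaging. Given a process $z_1,z_2,\dots$, we write $P_n$ for the conditional distribution of $z_{n+1}$ given $z_{1:n}$.

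A \emph{learner} is a sequence of measurable maps from $z_{1:n}$ to mixtures $\pi_n$. It is \emph{deterministic} if its outputs are single hypotheses. An \emph{estimator} is a sequence of measurable maps $z_{1:n}\mapsto\hat P_n\in\cP$. To avoid questions of measurable selection, we require each of these maps to have countable range. Every algorithm with finitely described outputs has this property. For learners it is no restriction if $\cZ$ is countable or, by rounding, if $\cL(\cH)$ is separable in the supremum norm. Our lower bounds for learners do not use it.

\begin{definition}[Learnability \cite{ZL17,ZL18}]
A learner is an \emph{$\eps$-learner} for a class of processes $\cC$ if, for every process in $\cC$,
\[
\mathbb P[\rho(\pi_n,P_n)>\eps]\to0 .
\]
It is a \emph{limit learner} if this holds for all $\eps>0$. The class is \emph{$\eps$-learnable}, respectively \emph{learnable}, if such a learner exists.
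\end{definition}

One could instead measure the excess risk of a hypothesis drawn from $\pi_n$. This gives the same limit learners, and an $\eps$-learner in that sense is a $2\eps$-learner in ours. The $\eps$-learners in our counterexamples are deterministic, so the results on convergence in probability hold under either reading.

\begin{definition}[Estimability]
For a pseudometric $d$ on $\cP$, an estimator is an \emph{$\eps$-estimator} for $\cC$ if $\mathbb P[d(\hat P_n,P_n)>\eps]\to0$ for every process in $\cC$, with outer probability where necessary. The class is \emph{$d$-estimable} if one estimator achieves this for all $\eps>0$.
\end{definition}

The \emph{strong} versions of these notions require that, almost surely, the error exceeds $\eps$ for only finitely many $n$.

\subsection{Divergences}

The pseudometric used in \cite{ZL17,ZL18} is the discrepancy $\disc(P,Q)=\sup_h|R(h,P)-R(h,Q)|$. It satisfies
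\begin{equation}\label{eq:disc}
|\rho(h,P)-\rho(h,Q)|\le2\disc(P,Q).
\end{equation}
We need two measures of how well a single hypothesis can serve two distributions:
\begin{align}
J(P,Q)&=\inf_{h}\{\rho(h,P)+\rho(h,Q)\},\\
D(P\|Q)&=\sup_{C>0}\,\inf_{h}\{\rho(h,P)+C\rho(h,Q)\}.\label{eq:D}
\end{align}
Both take values in $[0,1]$. The first is the cost of the best compromise between $P$ and $Q$. The second is the cost under $P$ of insisting on optimality under $Q$. Setting $t=1/(1+C)$ gives
\[
J(P,Q)=2L\Big(\frac{P+Q}2\Big)-L(P)-L(Q),\qquad
D(P\|Q)=L(Q)-L(P)+\lim_{t\downarrow0}\frac{L(Q+t(P-Q))-L(Q)}t,
\]
so they are the Jensen and Bregman divergences of $-L$. Always $J\le D$. Our condition is a qualitative converse.

\begin{definition}[Regularity]
The problem $(\ell,\cH)$ is \emph{regular} if
\[
\omega(\delta):=\sup\{D(P\|Q):J(P,Q)\le\delta\}\to0\quad\text{as }\delta\downarrow0.
\]
\end{definition}

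\section{Merging Approximate Learners}

We now state our results. All proofs are in the supplementary material. We say that a problem has \emph{finite dimension} if the sequential fat-shattering dimension of $\cL(\cH)$ is finite at every scale. This is the standing assumption of \cite{ZL18}.

\begin{theorem}\label{thm:main}
For a problem of finite dimension, the following are equivalent.
\begin{enumerate}
\item[(a)] Every class of processes that is $\eps$-learnable for all $\eps>0$ is learnable.
\item[(b)] There is a pseudometric $d$ on $\cP$ such that a class of processes is learnable if and only if it is $d$-estimable.
\item[(c)] The problem is regular.
\end{enumerate}
Each of (a) and (b) implies (c) without any assumption on the dimension.
\end{theorem}

Statement (a) concerns infinitely many algorithms and arbitrary dependent data, whereas (c) concerns two distributions at a time. Statement (b) delimits the discrepancy approach. By \eqref{eq:disc}, estimability in the discrepancy is always sufficient for learning. For an irregular problem it is not necessary, and no other choice of distance makes it both necessary and sufficient.

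\subsection{Regular problems}

The merging procedure is shown in Figure~\ref{fig:merge}. It converts learners into estimators, selects among the estimators, and converts back. Its analysis rests on three lemmas.

\begin{lemma}\label{lem:metric}
If $J(P,Q)\le\delta$ and $J(Q,S)\le\delta$ with $0<\delta<1$, then
\[
J(P,S)\le\omega(\delta+\sqrt\delta)+\sqrt\delta .
\]
Consequently, a regular problem has a pseudometric $d$ that is uniformly equivalent to $J$: along any sequence of pairs of distributions, $d\to0$ if and only if $J\to0$.
\end{lemma}

\begin{lemma}[Lepski's rule]\label{lem:lepski}
For any pseudometric $d$, a class that has an $\eps$-estimator for every $\eps>0$ is $d$-estimable. The same holds for the strong notions.
\end{lemma}

Converting back is the main difficulty. A minimizer of the risk under the estimate $Q$ can be poor under a distribution $P$ even when $J(P,Q)=0$. Regularity provides a suitable near-minimizer for each $P$ separately, but the learner does not know $P$. We show that one mixture works for all $P$, at all scales simultaneously.

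\begin{lemma}\label{lem:robust}
For a regular problem of finite dimension there is a nondecreasing function $w$ with $w(\delta)\to0$ as $\delta\downarrow0$ and the following property. For every $Q\in\cP$ and $\eta>0$, some finitely supported mixture $\pi_{Q,\eta}$ satisfies
\[
\rho(\pi_{Q,\eta},P)\le w(J(P,Q))+\eta\qquad\text{for all }P\in\cP.
\]
\end{lemma}

\begin{figure}[t]
\hrule\smallskip
\textbf{Input:} for each $k$, an $\eps_k$-learner $(\pi^k_n)_n$, where $\eps_k>0$ is such that $J\le3\eps_k$ implies $d\le1/k$.
\smallskip\hrule\smallskip
\textbf{After observing $z_{1:n}$:}
\begin{itemize}
\item \textbf{estimate:} for each $k\le n$, choose $\hat P^k_n$ with $\rho(\pi^k_n,\hat P^k_n)\le\inf_P\rho(\pi^k_n,P)+1/n$;
\item \textbf{select} the largest $K\le n$ such that $d(\hat P^K_n,\hat P^j_n)\le2/j$ for all $j\le K$;
\item \textbf{output} the mixture $\pi_{Q,1/n}$ of Lemma~\ref{lem:robust} for $Q=\hat P^K_n$.
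\end{itemize}
\hrule
\caption{Merging approximate learners for a regular problem.}\label{fig:merge}
\end{figure}

\subsection{Irregular problems}

When regularity fails, the coin example can be reproduced without any dependence in the data. The class of processes must be uncountable, and we can identify its least size. The \emph{bounding number} $\mathfrak b$ is the least cardinality of a family of functions $\N\to\N$ that are not all eventually dominated by a single function.

\begin{theorem}\label{thm:counter}
Every irregular problem has a class of $\mathfrak b$ processes with independent coordinates that is not learnable, although for every $\eps>0$ it has a deterministic learner that ignores the data and has excess risk above $\eps$ at no more than $1/\eps$ steps. Conversely, for every problem, a class of fewer than $\mathfrak b$ processes that is $\eps$-learnable for all $\eps>0$ is learnable.
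\end{theorem}

Both $\mathfrak b=\aleph_1$ and $\mathfrak b>\aleph_1$ are consistent with ZFC \cite{Blass}. For guessing a bit, the validity of (a) for classes of size $\aleph_1$ is therefore independent of ZFC. An independence result for a different learning model was given in \cite{BHMSY}. The counterexample itself needs no additional axiom.

\subsection{Stationarity and randomization}

\paragraph{Stationary processes.}
Under stationarity, past losses are informative about the next step. This makes merging possible for convergence in probability, by standard aggregation. For almost sure convergence the criterion is unchanged.

\begin{theorem}\label{thm:stat}
(i) For every problem, a class of stationary processes that is $\eps$-learnable for all $\eps>0$ is learnable.

(ii) For a regular problem of finite dimension, every class that is strongly $\eps$-learnable for all $\eps>0$ is strongly learnable.

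(iii) Every irregular problem has a class of stationary ergodic processes that is strongly $\eps$-learnable for all $\eps>0$, by deterministic learners, but not strongly learnable.
\end{theorem}

\paragraph{The role of the assumptions.}
The procedure in Figure~\ref{fig:merge} outputs mixtures, and its analysis uses the dimension. Neither can be avoided in general.

\begin{theorem}\label{thm:assumptions}
(i) If $\cP$ is totally bounded in the discrepancy, for example if $\cZ$ or $\cH$ is finite, then Theorem~\ref{thm:main} also holds with all learners required to be deterministic.

(ii) There is a regular problem of finite dimension for which (a) fails when all learners are required to be deterministic.

(iii) There is a regular problem of infinite dimension for which (a) fails.
\end{theorem}

\section{Examples}

By Lemma~\ref{lem:metric}, a problem is irregular as soon as there are distributions with
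\begin{equation}\label{eq:tie}
J(P,Q)=J(Q,S)=0<J(P,S).
\end{equation}

\paragraph{Classification.}
Take the $0/1$-loss, and suppose that two hypotheses assign different labels $y,y'$ to some input $x$. Then $P=\delta_{(x,y)}$, $S=\delta_{(x,y')}$ and $Q=(P+S)/2$ satisfy \eqref{eq:tie}. Hence (a) and (b) fail for every class with two distinct classifiers. The same argument, with $P=\delta_0$ and $S=\delta_1$, applies to the absolute loss on $\cH=\cZ=[0,1]$.

\paragraph{Least squares.}
Let $\ell(h,(x,y))=(\langle h,x\rangle-y)^2/4$, with $h$ and $x$ in the unit disc and $|y|\le1$. Then $P=\delta_{(e_1,1)}$, $Q=\delta_{(e_2,0)}$ and $S=\delta_{(e_1,-1)}$ satisfy \eqref{eq:tie}. Smoothness and convexity are thus not sufficient for merging.

\paragraph{Strongly convex losses.}
Let $\cH$ be a convex subset of a normed space, and let every $\ell(\cdot,z)$ be $\alpha$-strongly convex and $\kappa$-Lipschitz. Evaluating the risk at their midpoint shows that two hypotheses that are $\delta$-optimal for $Q$ lie within $\sqrt{8\delta/\alpha}$ of each other. Hence $\omega(\delta)\le\delta+\kappa\sqrt{8\delta/\alpha}$, and the problem is regular. This covers the Brier score. It also shows that an arbitrarily small ridge penalty reverses the answer in the previous example.

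\paragraph{Two outcomes.}
For binary data, regularity can be read off the graph of the Bayes risk. Flat pieces and corners are each harmless, and merging fails exactly when the two meet.

\begin{proposition}\label{prop:binary}
Let $\cZ=\{0,1\}$ and identify $\cP$ with $[0,1]$. The problem is irregular if and only if $L$ is affine on a nondegenerate interval that has an endpoint in $(0,1)$ at which $L$ is not differentiable.
\end{proposition}

\section{Conclusion}

For the next-step conditional risk, learnability at every accuracy is weaker than learnability. For problems of finite dimension the two coincide exactly when the Jensen divergence of the Bayes risk controls its Bregman divergence, and this is also exactly when learning is an estimation problem in a pseudometric. These results concern the existence of learners. We make no claim about the computational cost of merging.

\section*{Supplementary material}

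We use two elementary facts. First, taking $C$ large in \eqref{eq:D} shows that for every $\eta>0$ some hypothesis $h$ satisfies
\begin{equation}\label{eq:lex}
\rho(h,Q)\le\eta\quad\text{and}\quad\rho(h,P)\le D(P\|Q)+\eta.
\end{equation}
Second, let $V_1,\dots,V_r\in\cP$ have positive weights $\lambda_i$ with sum $\Lambda$, and let $T=\sum_i\lambda_iV_i/\Lambda$. Then
\begin{equation}\label{eq:gap}
\sum_i\lambda_i\rho(h,V_i)=G+\Lambda\rho(h,T),\qquad\text{where }G=\inf_{g\in\cH}\sum_i\lambda_i\rho(g,V_i).
\end{equation}
Indeed, by linearity of $R$ the two sides differ by a constant in $h$, and they have the same infimum.

\subsection*{Regular problems}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
Let $t=\sqrt\delta$ and $T=(1-t)Q+tS$. Convexity gives $\rho(h,T)\le\rho(h,Q)+t$, so $J(P,T)\le\delta+t$. By \eqref{eq:lex}, some $h$ has $\rho(h,T)\le\eta$ and $\rho(h,P)\le\omega(\delta+t)+\eta$. Apply \eqref{eq:gap} to $Q,S$ with weights $1-t,t$. Here $G\le J(Q,S)\le\delta$, so $t\rho(h,S)\le\delta+\eta$. Letting $\eta\downarrow0$ proves the inequality.

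The function $J$ is symmetric and vanishes on the diagonal. For a regular problem, the inequality thus shows that the sets $\{J\le1/k\}$ form a base of a uniformity on $\cP$. Every uniformity with a countable base is generated by a pseudometric \cite[Theorem~6.13]{Kelley}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lepski}]
Let $(\hat P^k_n)_n$ be a $1/k$-estimator and select $K$ as in Figure~\ref{fig:merge}. Fix $k\le n$ and suppose that $d(\hat P^j_n,P_n)\le1/j$ for all $j\le k$. Then the index $k$ passes the test, so $K\ge k$ and
\[
d(\hat P^K_n,P_n)\le d(\hat P^K_n,\hat P^k_n)+d(\hat P^k_n,P_n)\le3/k.
\]
For fixed $k$, the supposition holds with probability tending to one. In the strong case it holds for all large $n$ almost surely.
\end{proof}

The dimension enters only through the sequential Rademacher complexity
\[
\mathfrak R_m=\sup_{\mathbf z}\E\sup_{h\in\cH}\Big|\frac1m\sum_{t=1}^m\sigma_t\,\ell(h,\mathbf z_t(\sigma_{1:t-1}))\Big|,
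\]
where the $\sigma_t$ are independent uniform signs and $\mathbf z$ ranges over trees, that is, sequences of maps $\mathbf z_t:\{\pm1\}^{t-1}\to\cZ$. By \cite[Corollary~1]{RST}, the sequential covering numbers satisfy $\mathcal N_\infty(\cL(\cH),\beta,m)\le(2em/\beta)^{\mathrm{fat}_\beta(\cL(\cH))}$. The maximal inequality for finitely many bounded martingales gives
\[
\mathfrak R_m\le\beta+\sqrt{2\log\big(2\mathcal N_\infty(\cL(\cH),\beta,m)\big)/m}.
\]
Hence $\mathfrak R_m\to0$ for every problem of finite dimension.

\begin{lemma}\label{lem:convex}
Let $B_\delta(Q)=\{P:J(P,Q)\le\delta\}$ and
\[
\psi(\delta)=\sup\{J(P,T):Q\in\cP,\ P\in B_\delta(Q),\ T\in\operatorname{conv}B_\delta(Q)\}.
\]
For a regular problem of finite dimension, $\psi(\delta)\to0$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
Define $\psi_m$ like $\psi$, but with $T$ restricted to averages of $m$ elements of $B_\delta(Q)$, repetitions allowed. We show by induction that $\psi_m(\delta)\to0$ for each fixed $m$. For $m=1$ this is Lemma~\ref{lem:metric}. Now let $T=(mT'+V)/(m+1)$, where $T'$ is an average of $m$ elements of $B_\delta(Q)$ and $V\in B_\delta(Q)$. Convexity gives $\rho(h,T)\le\rho(h,T')+\rho(h,V)$, so
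\[
J(V,T)\le2J(V,T')\le2\psi_m(\delta).
\]
Also $J(P,V)\le\psi_1(\delta)$ for $P\in B_\delta(Q)$. Lemma~\ref{lem:metric}, applied to $P,V,T$, gives $\psi_{m+1}(\delta)\to0$.

Next let $T$ be any finite convex combination of elements of $B_\delta(Q)$. Draw $V_1,\dots,V_m$ independently according to its weights, and then draw $z_i\sim V_i$. The $z_i$ are i.i.d.\ with distribution $T$. Jensen's inequality and symmetrization give
\[
\E\disc\Big(T,\frac1m\sum_iV_i\Big)\le\E\sup_h\Big|R(h,T)-\frac1m\sum_i\ell(h,z_i)\Big|\le2\mathfrak R_m.
\]
So some average of $m$ elements lies within discrepancy $2\mathfrak R_m$ of $T$, and \eqref{eq:disc} yields $\psi\le\psi_m+4\mathfrak R_m$. Let $\delta\downarrow0$ and then $m\to\infty$.
\end{proof}

The next lemma is a minimax theorem of the kind proved in \cite{HLM21,DG22}. We include the argument because we need an arbitrary offset $b$.

\begin{lemma}\label{lem:minimax}
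Assume finite dimension. Let $b:\cP\to[0,2]$ and $u(h,P)=R(h,P)-b(P)$, extended bilinearly to finitely supported distributions $\pi$ on $\cH$ and $\lambda$ on $\cP$. If $\inf_hu(h,\lambda)\le0$ for every $\lambda$, then for every $\eta>0$ some $\pi$ satisfies $u(\pi,P)\le\eta$ for all $P\in\cP$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for some $\eta$. For a finite $F\subset\cH$, the open sets $\{\pi:u(\pi,P)>\eta\}$, $P\in\cP$, cover the simplex over $F$. A finite subcover and the minimax theorem for finite games give a $\lambda$ with $u(h,\lambda)\ge\eta$ for all $h\in F$. In the same way, the hypothesis gives for each finite $E\subset\cP$ a $\pi$ with $u(\pi,P)\le\eta/3$ for all $P\in E$. Alternating these two steps produces sequences with
\[
u(\pi_i,\lambda_j)\ge\eta\quad(i\le j),\qquad u(\pi_i,\lambda_j)\le\eta/3\quad(i>j).
\]
Write $u(\pi,\lambda_j)=R(\pi,T_j)-b_j$, where $T_j$ is the barycenter of $\lambda_j$ and $b_j\in[0,2]$. After passing to a subsequence of the pairs $(\pi_j,\lambda_j)$, all $b_j$ lie in an interval $[b_*,b_*+\eta/3]$. With $\theta=b_*+5\eta/6$, the difference $R(\pi_i,T_j)-\theta$ is at least $\eta/6$ for $i\le j$ and at most $-\eta/6$ for $i>j$.

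Draw $I$ uniformly from $\{1,\dots,2^m\}$ and locate it by binary search. Let the $t$-th query ask whether $I\le j_t$, and set $\sigma_t=1$ if so and $\sigma_t=-1$ otherwise. These are independent uniform signs, and $j_t$ is a function of $\sigma_{1:t-1}$. Independently of $I$, draw $z^{(j)}\sim T_j$ for all $j\le2^m$. Given these points, $z^{(j_t)}$ is a path in a tree. Therefore
\[
\mathfrak R_m\ge\E\,\frac1m\sum_t\sigma_t\,\ell(\pi_I,z^{(j_t)})
=\E\,\frac1m\sum_t\sigma_t\big(R(\pi_I,T_{j_t})-\theta\big)\ge\eta/6
\]
for every $m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Let $w=\omega\circ\psi$, which tends to zero by Lemma~\ref{lem:convex}. We apply Lemma~\ref{lem:minimax} with $b(P)=L(P)+w(J(P,Q))$. We must show that, for all $V_1,\dots,V_r\in\cP$ and positive weights $\lambda_i$,
\begin{equation}\label{eq:dual}
\inf_h\sum_{i\le r}\lambda_i\rho(h,V_i)\le\sum_{i\le r}\lambda_iw(\delta_i),\qquad\text{where }\delta_i=J(V_i,Q).
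\end{equation}
Order the distributions so that $\delta_1\le\dots\le\delta_r$. Let $G_i,\Lambda_i,T_i$ be the quantities in \eqref{eq:gap} for the first $i$ of them. Then $G_1=0$, and for $i\ge2$,
\[
G_i=G_{i-1}+\inf_h\{\Lambda_{i-1}\rho(h,T_{i-1})+\lambda_i\rho(h,V_i)\}\le G_{i-1}+\lambda_iD(V_i\|T_{i-1}).
\]
By the ordering, $V_1,\dots,V_i$ all belong to $B_{\delta_i}(Q)$. Hence $J(V_i,T_{i-1})\le\psi(\delta_i)$, and so $D(V_i\|T_{i-1})\le w(\delta_i)$. Summing over $i$ proves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (c) implies (a) and (b), and of Theorem~\ref{thm:stat}(ii)]
Take $d$ from Lemma~\ref{lem:metric}. Given a learner, choose for each of the countably many values of $\pi_n$ a distribution $\hat P_n$ with $\rho(\pi_n,\hat P_n)\le\inf_P\rho(\pi_n,P)+1/n$. This defines an estimator, and
\begin{equation}\label{eq:toest}
J(P_n,\hat P_n)\le\rho(\pi_n,P_n)+\rho(\pi_n,\hat P_n)\le2\rho(\pi_n,P_n)+1/n.
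\end{equation}
Conversely, given an estimator, the learner $\pi_n=\pi_{\hat P_n,1/n}$ satisfies
\begin{equation}\label{eq:tolearn}
\rho(\pi_n,P_n)\le w(J(P_n,\hat P_n))+1/n.
\end{equation}
Since $J$ and $d$ are uniformly equivalent, these inequalities prove (b). If a class is $\eps$-learnable for all $\eps$, then \eqref{eq:toest} gives a $1/k$-estimator for every $k$. The class is $d$-estimable by Lemma~\ref{lem:lepski} and learnable by \eqref{eq:tolearn}. This proves (a). Both inequalities hold pathwise, so the argument also applies to the strong notions.
\end{proof}

\subsection*{Irregular problems}

By the definitions of $J$ and $D$, an irregular problem has a constant $c>0$ and, for every $k\ge1$, distributions $Q_k,S_k$, a hypothesis $g_k$ and a number $C_k>0$ such that
\begin{align}
\rho(g_k,S_k)+\rho(g_k,Q_k)&\le1/k,\label{eq:safe}\\
\rho(\pi,S_k)+C_k\,\rho(\pi,Q_k)&\ge2c\quad\text{for all mixtures }\pi.\label{eq:trap}
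\end{align}
Any subsequence of these objects has the same properties.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $\nu(t)=k$ when $t$ is an odd multiple of $2^{k-1}$. A \emph{schedule} is a finite, possibly empty, or infinite sequence $f(1)<f(2)<\cdots$ with $\nu(f(k))=k$. Under the process $\mu_f$ the observations are independent, with $z_t\sim S_k$ if $t=f(k)$ and $z_t\sim Q_{\nu(t)}$ at all other times.

To predict $z_t$ with $\nu(t)=k$, output $g_k$ if $k\ge1/\eps$, and otherwise output a hypothesis that is $\eps$-optimal for $Q_k$. By \eqref{eq:safe}, the excess risk under $\mu_f$ can exceed $\eps$ only at the times $f(k)$ with $k<1/\eps$.

Now consider a limit learner for the processes with finite schedules. For each schedule $e$ of length $k-1$ there is a number $N(e)$ such that
\[
\E_{\mu_e}\,\rho(\pi_{t-1},Q_k)\le c/C_k\qquad\text{whenever }t\ge N(e)\text{ and }\nu(t)=k.
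\]
Suppose that $f$ extends $e$ and that $t=f(k)\ge N(e)$. The distribution of $z_{1:t-1}$ is the same under $\mu_f$ and $\mu_e$, so \eqref{eq:trap} gives $\E_{\mu_f}\,\rho(\pi_{t-1},P_{t-1})\ge c$. Hence the learner can be consistent for an infinite schedule $f$ only if
\begin{equation}\label{eq:bounded}
f(k)<N\big(f(1),\dots,f(k-1)\big)
\end{equation}
for all large $k$.

Fix a finite schedule $e$ and consider its infinite extensions that satisfy \eqref{eq:bounded} for all $k$ beyond the length of $e$. By induction they have finitely many prefixes of each length, so one function bounds them all pointwise. There are countably many $e$, and countably many functions are eventually dominated by a single one. Thus one function eventually dominates all infinite schedules for which the learner is consistent.

Every function $\N\to\N$ lies below some schedule, so there is an unbounded family of $\mathfrak b$ infinite schedules. Together with the finite schedules, it defines a class that has no limit learner.

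For the converse, let $|\cC|<\mathfrak b$ and let $(\pi^k_n)_n$ be a $1/k$-learner for $\cC$. For $\mu\in\cC$, choose $N_\mu(k)$ such that $\E_\mu\,\rho(\pi^k_n,P_n)\le2/k$ for all $n\ge N_\mu(k)$. Some strictly increasing function $N$ eventually dominates every $N_\mu$. Using $\pi^k_n$ for $N(k)\le n<N(k+1)$ gives a limit learner.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, each of (a) and (b) implies (c)]
Let the problem be irregular. Theorem~\ref{thm:counter} refutes (a). To refute (b), let $d$ be any pseudometric on $\cP$.

If $d(Q_k,S_k)\to0$, then $\hat P_{t-1}=Q_{\nu(t)}$ is a consistent estimator for every $\mu_f$. The class of all $\mu_f$ is then $d$-estimable but not learnable.

Otherwise, pass to a subsequence with $d(Q_k,S_k)\ge2\gamma>0$ for all $k$. Consider all processes with independent coordinates in which each $z_t$ has distribution $Q_t$ or $S_t$. By \eqref{eq:safe}, predicting $z_t$ with $g_t$ is a limit learner. Given an estimator, we choose a process successively. Once the distribution of $z_{1:t-1}$ is fixed, one of $Q_t,S_t$ is at distance at least $\gamma$ from $\hat P_{t-1}$ with probability at least $1/2$, and we give $z_t$ that distribution. So this class is learnable but not $d$-estimable.
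\end{proof}

\subsection*{Stationary processes}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(i)]
Let $(\pi^k_n)_n$ be a $1/k$-learner. Expert $(k,m)$ applies the map $\pi^k_m$ to the last $m$ observations, and uses a fixed hypothesis while fewer are available. For a horizon $n$, run exponential weights over the experts with $k,m\le n$. Denote its mixture in round $t$ by $H_{n,t}(z_{1:t-1})$. Its regret over $n$ rounds is at most $\sqrt{n\log n}$ on every sequence \cite[Theorem~2.2]{CBL}. Define
\[
\pi_n=\frac1n\sum_{t=1}^nH_{n,t}(z_{n-t+2:n}).
\]
Rounding the coefficients of the experts to rationals makes the range countable and changes the loss by at most $1/n$, which we ignore.

Fix a process in the class and let $L_n=\E L(P_n)$. Conditioning on more observations cannot increase the expected Bayes risk, so by stationarity $L_n$ decreases to a limit $L_\infty$. Again by stationarity, for $k,m\le n$,
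\[
\E\,\ell(\pi_n,z_{n+1})=\frac1n\sum_{t=1}^n\E\,\ell(H_{n,t}(z_{1:t-1}),z_t)
\le L_m+\E\,\rho(\pi^k_m,P_m)+\frac mn+\sqrt{\frac{\log n}n}.
\]
Letting $n$, then $m$, then $k$ tend to infinity gives $\limsup_n\E\,\ell(\pi_n,z_{n+1})\le L_\infty$. Hence $\E\,\rho(\pi_n,P_n)=\E\,\ell(\pi_n,z_{n+1})-L_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}(iii)]
\emph{The processes.} By \eqref{eq:trap} we have $Q_k\ne S_k$, so $\cZ$ contains two distinct points, which we call $0$ and $1$. Let $(b_i)_{i\in\mathbb Z}$ be independent fair bits. The \emph{state} at index $i$ is the pair $(k,a)$ of positive integers such that the sequence $\dots b_{i-1}b_i$ ends in $0\,1^{k-1}\,0\,1^{a-1}$.

Fix $f:\N\to\N\cup\{\infty\}$. Given the bits, draw independent \emph{payloads} $x_i$, where in state $(k,a)$ we take $x_i\sim S_k$ if $a=f(k)$ and $x_i\sim Q_k$ otherwise. Concatenate the frames
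\[
(0,\,0,\,1,\,b_i,\,1,\,x_i,\,1),\qquad i\in\mathbb Z,
\]
and shift by an independent uniform phase in $\{0,\dots,6\}$. The sequence of frames is a factor of an i.i.d.\ sequence, so the resulting process is stationary and ergodic. Our class consists of these processes for all $f$, observed from time $1$.

Two consecutive zeros occur only at the start of a frame, so $z_{1:8}$ determines the phase. Let $\tau_0$ be the first $n\ge8$ by which two of the bits $b_i$ have been observed to be $0$. This stopping time is almost surely finite. For $n\ge\tau_0$, the data determine the position in the frame and the current state. So $P_n$ is the prescribed $Q_k$ or $S_k$ before a payload, and it is a known distribution on $\{0,1\}$ otherwise.

\emph{Approximate learners.} Before $\tau_0$, output any fixed hypothesis. Afterwards, at positions other than payloads, output an $\eps$-optimal hypothesis for the known distribution. Before a payload in state $(k,a)$ with $k\ge1/\eps$, output $g_k$, which is $\eps$-optimal by \eqref{eq:safe}.

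For each $k<1/\eps$, fix a set $A_k$ with $Q_k(A_k)\ne S_k(A_k)$. Let $s$ be the number of payloads seen in state $(k,a)$ since $\tau_0$. Guess $S_k$ if $s\ge a$ and the frequency of $A_k$ among these payloads is closer to $S_k(A_k)$ than to $Q_k(A_k)$. Otherwise guess $Q_k$. Output an $\eps$-optimal hypothesis for the guess.

Wrong guesses with $s<a$ occur only in the states $(k,f(k))$, and finitely often in each. By Hoeffding's inequality, conditionally on the bits and the phase, a guess with $s\ge a$ is wrong with probability at most $e^{-\gamma_ks}$ for some $\gamma_k>0$. Each triple $(k,a,s)$ is used at most once, and
\[
\sum_{k<1/\eps}\ \sum_{a\ge1}\ \sum_{s\ge a}e^{-\gamma_ks}<\infty .
\]
By the Borel--Cantelli lemma, this is a strong $\eps$-learner.

\emph{No strong limit learner.} Suppose that one exists. Couple all the processes by using the same bits and phase, and by drawing in advance one sample from each $Q_k$ and each $S_k$ for every frame. Let $\tau_{k,a}$ be the time of the first payload in state $(k,a)$ after $\tau_0$. These times are almost surely finite and do not depend on $f$. They are distinct, so $\tau_{k,a}\to\infty$ as $a\to\infty$.

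We choose $f(k)\in\N$ and integers $0=n_0<n_1<\cdots$ recursively. Given $f(1),\dots,f(k-1)$, let $f_k$ extend them by the value $\infty$, and let $\pi^{(k)}_n$ be the output of the learner on the process with parameter $f_k$. In that process every payload in a state $(k,a)$ has distribution $Q_k$. Hence $\rho(\pi^{(k)}_{\tau_{k,a}-1},Q_k)\to0$ almost surely as $a\to\infty$. We can therefore choose $f(k)$, and then $n_k$, so that with $t_k=\tau_{k,f(k)}$ the event
\[
E_k=\big\{n_{k-1}<t_k\le n_k\ \text{ and }\ \rho(\pi^{(k)}_{t_k-1},Q_k)\le c/C_k\big\}
\]
has probability at least $1-2^{-k}$.

Almost surely, for all large $k$, every $E_j$ with $j\ge k$ occurs and no state $(j,a)$ with $j\ge k$ appears at times $1,\dots,\tau_0$. The processes with parameters $f$ and $f_k$ differ only at payloads in the states $(j,f(j))$ with $j\ge k$. For $j>k$ we have $t_j>n_{j-1}\ge n_k\ge t_k$, so the two processes agree at times $1,\dots,t_k-1$. On the process with parameter $f$, the learner therefore outputs $\pi^{(k)}_{t_k-1}$ when the conditional distribution is $S_k$. By \eqref{eq:trap}, its excess risk is at least $c$ infinitely often, a contradiction.
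\end{proof}

\subsection*{Remaining proofs}

\begin{proof}[Proof of Theorem~\ref{thm:assumptions}]
(i) The learners constructed in the proof that (a) and (b) imply (c) are deterministic. It thus suffices to replace the mixture in \eqref{eq:tolearn} by a single hypothesis.

Partition $\cP$ into $N_k$ sets of discrepancy diameter at most $1/k$. Put $\alpha_k=2^{-k-1}/(kN_k)$ and choose $\delta_k>0$ with $w(\delta_k)\le\alpha_k$. Given $Q$ and $n$, let $\eta=\min_{k\le n}\alpha_k$ and draw $h\sim\pi_{Q,\eta}$. For each $k\le n$, pick one point of $B_{\delta_k}(Q)$ in every part of the $k$-th partition that meets this ball. By Markov's inequality, $h$ has excess risk above $1/k$ at a given such point with probability at most $2k\alpha_k=2^{-k}/N_k$. These probabilities sum to less than one. By \eqref{eq:disc}, some hypothesis $h$ therefore satisfies
\[
\rho(h,P)\le3/k\qquad\text{for all }k\le n\text{ and all }P\in B_{\delta_k}(Q).
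\]
Outputting this hypothesis for $Q=\hat P_n$ turns a consistent estimator into a deterministic limit learner.

(ii) Let $\cZ=\cH=\N$ and $\ell(h,z)=\mathbb I[h=z]$. The dimension is at most one. Also $L\equiv0$ and $D\equiv0$, because every distribution gives vanishing mass to $h$ as $h\to\infty$. Let $\cC$ consist of the processes such that, for each $k$, we have $P_n(\{k\})\le1/k$ almost surely for all $n$ outside a finite deterministic set. The constant hypothesis $k$ is a $1/k$-learner for $\cC$.

Since the harmonic series diverges, there are distributions $W_k$ with $W_k(\{k\})=1/k$ and $W_k(\{j\})\le1/j$ for all $j$. Given a deterministic learner $(h_n)$, we define a process recursively. The distribution of $z_{1:n}$ determines the largest integer $K_n$ with $\mathbb P[h_n\ge K_n]\ge1/2$. Let $P_n=\delta_{h_n}$ if $K_n$ exceeds all earlier $K_m$ and $h_n\ge K_n$, and let $P_n=W_{h_n}$ otherwise. The inequality $P_n(\{k\})>1/k$ is possible only when $K_n$ is a record and $K_n\le k$, so the process belongs to $\cC$.

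If $(K_n)$ is unbounded, then for infinitely many $n$ the excess risk equals $1$ with probability at least $1/2$. If $K_n\le K$ for all $n$, then for every $n$ it is at least $1/K$ with probability at least $1/2$. In both cases the learner is not a limit learner.

(iii) Let $\cZ=\N^2$. For each finite $F\subset\cZ$, let the hypothesis $h_F$ have loss $\mathbb I[z\notin F]$. For each $k$, let the hypothesis $g_k$ have loss $1/k$ at points $(r,s)$ with $r\ge k$, and loss $1$ elsewhere. The hypotheses $h_F$ show that $L\equiv0$ and $D\equiv0$. Let $\cC$ consist of the deterministic sequences whose first coordinate tends to infinity. Then $g_k$ is a $1/k$-learner for $\cC$.

Given any learner, we build a sequence using a counter $r$, initially $1$. If $\pi_n(\{g_1,\dots,g_r\})\ge1/2$, set $z_{n+1}=(n+1,1)$. The loss is then at least $1/(2r)$. Otherwise, choose $s$ so large that $\pi_n(\{h_F:(r,s)\in F\})\le1/4$, set $z_{n+1}=(r,s)$, and increase $r$ by one. The loss is then at least $1/4$. The sequence belongs to $\cC$. Whether or not the counter stays bounded, the excess risk does not tend to zero.
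\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
The function $L$ is concave and $1$-Lipschitz. We have $J(p,q)=0$ exactly when $L$ is affine between $p$ and $q$, and for $p<q$,
\[
D(p\|q)=L(q)-L(p)-(q-p)L'_-(q).
\]
The case $p>q$ is symmetric throughout. Suppose that $L$ has constant slope $s$ on $[p,q]$, where $p<q<1$, and that $L'_+(q)<s$. For $q_k\downarrow q$ we get $J(p,q_k)\to0$ and $D(p\|q_k)\to(q-p)(s-L'_+(q))>0$. So the problem is irregular.

Conversely, let $J(p_k,q_k)\to0$ and $D(p_k\|q_k)\ge c>0$. Passing to a subsequence, we may assume $p_k\to p$ and $q_k\to q$. Since $D(p_k\|q_k)\le2|p_k-q_k|$, we have $p\ne q$, say $p<q$. By continuity $J(p,q)=0$, so $L$ has a constant slope $s$ on $[p,q]$. If $q=1$ or $L$ were differentiable at $q$, then $L'_-(q_k)\to s$ and hence $D(p_k\|q_k)\to0$. So $q\in(0,1)$ and $L$ is not differentiable at $q$.
\end{proof}

\end{document}
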